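# Minimax Rates for the Covariance of Bounded Process Noise in Linear Systems with Fewer Outputs than States

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete-cISSIM of You, Huang and Zhang estimates a linear plant and its noise covariances from one periodic experiment. Its guarantee for the process noise covariance $Q$ requires as many independent outputs as states. This paper studies how much data is needed to recover all of $Q$ with $p<n$ outputs. The plant is stable and observable, with a nonsingular state matrix. The noises are i.i.d. and bounded, with unknown laws. They come within depth $s$ of a curved boundary with probability at least of order $s^a$ (process noise) and $s^b$ (measurement noise). The answer is governed by one invariant $\alpha$, the least weight of a parity relation of the plant.

1) If the boundary condition holds in the finitely many directions of that relation and $a>4$, the minimax rate from $N$ samples is exactly $N^{-1/(\alpha+2)}$. A linear-time algorithm attains it, given root-$N$ estimates of the plant and the relation.

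2) If the condition holds in all directions, with $a\ge(n+1)/2$ and $b\ge(p+1)/2$, the sample complexity exponent lies between $\alpha-p/2$ and $\alpha+2$. This case includes uniform noise on ellipsoids.

3) For the same process noises and Gaussian measurement noise, the minimax rate is $(\log N)^{-2}$, up to powers of $\log\log N$.

## 1. Introduction

Estimating the noise covariances of a state-space model is a classical problem [2, 5]. The established methods are mainly of two types: *correlation methods* and *innovation methods*.

Correlation methods, such as autocovariance least squares [3, 4], fit the covariances of a known plant to its output autocovariances. With $n$ states and $p<n$ outputs, these equations leave $(n-p)(n-p+1)/2$ directions of $Q$ undetermined; see [2, 4], and [6] for unknown inputs. Innovation methods, such as subspace identification [7], need no plant model. They return an equivalent predictor, but not the covariance of the physical disturbance, on which the true state estimation error depends.

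The starting point of this paper is the **discrete-cISSIM** [1], which estimates the plant and the covariances together from noisy input-output data. When the output matrix lacks full column rank, it returns only a "nominal" covariance. Its authors describe the rank assumption as strong and list better covariance estimation as future work.

For Gaussian process noise with $Q\succ0$, the missing directions cannot be recovered by any method. Other laws carry more information. Hu and Li [8] exploit a known noise shape, but observe the whole state. Gassiat, Le Corff and Lehéricy [9] prove that a light-tailed vector with two suitably dependent blocks is determined by observations with unknown, blockwise independent noise. They also obtain logarithmic rates for its density. Their theorem can be applied to the present and future outputs of a plant, so uniqueness is not the main issue here. The question is **how much data the missing part of $Q$ costs, and which property of the plant sets that cost**. To the author's knowledge, this has not been determined.

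The **highlights** are as follows, under Assumptions 1–3 below.

- All of $Q$ is obtained from the drop in the covariance of future outputs after a parity residual comes close to its maximum.
- This estimator is minimax rate-optimal for every admissible multi-output plant, over a directional noise class with $a>4$ (Theorem 2).
- Nearly the same lower bound holds when the noise densities are bounded above and below on smooth, strongly convex bodies (Theorem 3). For almost every single-output plant, accuracy $\epsilon$ then needs between $\epsilon^{-\alpha+1/2+o(1)}$ and $O(\epsilon^{-\alpha-2})$ samples, where $\alpha=(n+1)(n+2)/2$.
- For the same process noises, Gaussian measurement noise makes the rate logarithmic (Theorem 4).

The lower bounds require the constant defining the noise class to be large enough. They hold even if the plant and the input are known.

Several ingredients have earlier sources. Parity relations come from fault detection [10]. Conditioning on extremes is known in econometrics as identification at infinity [11]. Boundary probability conditions are standard in set membership identification [12]. Hermite deconvolution and moment matching are used as in [13].

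Section 2 states the problem, and Section 3 develops the parity relations. Section 4 gives the algorithms, and Section 5 their rates. Section 6 works out an example, and Section 7 concludes. The longer proofs are in the appendices.

**Notations**: $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The point mass at $x$ is $\delta_x$, the Fourier transform is $\mathcal F$, and TV means total variation. The pseudo-inverse is denoted by $\dagger$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, on the small parameters $s,t$, or on the member of the noise class.

## 2. Problem Formulation

The plant is that of [1]:
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y^{\rm m}_k=Cx_k+Du_k+\nu_k,\qquad u^{\rm m}_k=u_k+\tau_k,$$
with $x_k\in\mathbb R^n$ and $y^{\rm m}_k\in\mathbb R^p$. A state basis is fixed throughout.

**Assumption 1.** $A$ is Schur stable and nonsingular, $(C,A)$ is observable, and $\operatorname{rank}C=p<n$.

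**Assumption 2.** The three noise sequences are i.i.d., centered and mutually independent, with finite fourth moments. The input has a known period, and the plant is in steady state.

The output is then a periodic signal plus the stationary disturbance $r_k$, where
$$z_{k+1}=Az_k+\omega_k,\qquad r_k=Cz_k+\nu_k. \tag{1}$$
Write $Q=\operatorname{cov}\omega_k$, $R=\operatorname{cov}\nu_k$ and $\Xi=\operatorname{cov}z_k$, so that $Q=\Xi-A\Xi A^{\rm T}$. The law of $\tau_k$ is fixed.

**Definition 1.** A law supported in the ball of radius $K$ is *$(a,K)$-tight in the direction $\gamma\ne0$* if there is a point $x_\gamma$ such that the depth $\operatorname{dep}(x)=\gamma^{\rm T}(x_\gamma-x)/\|\gamma\|$ satisfies
$$\|x-x_\gamma\|^2\le K\operatorname{dep}(x)\ \text{ a.s.},\qquad \mathbb P(\operatorname{dep}(x)\le s)\ge s^a/K\quad(0<s\le1).$$

For example, take a convex body in $\mathbb R^d$ with a $C^2$ boundary of positive curvature. Any law on it with a density bounded below is $((d+1)/2,K)$-tight in all directions, for some $K$. Neither the body nor the density will be known to the estimator.

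**Problem 1.** Given a class of noise laws and $N$ samples, find the best rate for estimating $Q$.

A rate $\epsilon_N$ is *attained* if $\|\hat Q-Q\|=O_P(\epsilon_N)$ uniformly over the class. It is a *lower rate* if, for some $c>0$,
$$\liminf_{N\to\infty}\ \inf_{\hat Q}\ \sup\ \mathbb P(\|\hat Q-Q\|\ge c\epsilon_N)\ge\tfrac14 .$$
The supremum is over the class. The infimum includes estimators that know the plant and the input.

## 3. Parity Relation Theory

### 3.1 Parity Relations and Their Weight

A *parity relation* is a nonzero, finitely supported sequence $(\theta_k,\lambda_k)\in\mathbb R^n\times\mathbb R^p$ satisfying
$$\theta_{k-1}=A^{\rm T}\theta_k+C^{\rm T}\lambda_k. \tag{2}$$
Equations (1) and (2) give
$$\theta_k^{\rm T}z_{k+1}-\theta_{k-1}^{\rm T}z_k+\lambda_k^{\rm T}r_k=\theta_k^{\rm T}\omega_k+\lambda_k^{\rm T}\nu_k, \tag{3}$$
so the state disappears on summing over $k$.

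Fix $a>0$ and $b\ge0$. The *weight* of a relation is
$$a\,\#\{k:\theta_k\ne0\}+b\,\#\{k:\lambda_k\ne0\}.$$
Let $\alpha$ be the least weight. It is a weighted analogue of the free distance of a convolutional code.

If $\theta_i=\theta_j=0$ with $i<j$, one may keep $\theta_k$ for $i<k<j$, keep $\lambda_k$ for $i<k\le j$, and set everything else to zero. This *truncation* preserves (2). Hence a relation of weight $\alpha$ can be chosen with $\theta_k\ne0$ exactly for $-\ell\le k\le-1$. Fix one. Its coefficients $\lambda_k$ are supported on $-\ell\le k\le0$, and its residual is
$$e_k=\sum_{i=0}^{\ell}\lambda_{-i}^{\rm T}r_{k-i}=\underbrace{\sum_{i=1}^{\ell}\theta_{-i}^{\rm T}\omega_{k-i}}_{e_k^\omega}+\underbrace{\sum_{i=0}^{\ell}\lambda_{-i}^{\rm T}\nu_{k-i}}_{e_k^\nu}. \tag{4}$$

**Lemma 1.** Let $\ell_0$ be the least integer for which the rows of $C,CA,\dots,CA^{\ell_0}$ are dependent. Then
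$$\ell_0a+2b\le\alpha\le\ell_0a+(\ell_0+1)b .$$
If $p=1$, then $\alpha=na+(n+1)b$ for almost every $A$, and for every $A$ with positive real eigenvalues.

*Proof.* Coefficients supported on $[-\ell,0]$ define a relation exactly when they are not all zero and $\sum_i\lambda_{-i}^{\rm T}CA^{\ell-i}=0$. Since $A$ is nonsingular and $C$ has full row rank, at least two coefficients are nonzero. This gives both inequalities.

For $p=1$, observability identifies relations with nonzero multiples of the characteristic polynomial. If the eigenvalues are positive, each multiple has at least $n+1$ terms, by Descartes' rule of signs. The same holds when all generalized Vandermonde determinants of the eigenvalues are nonzero, which excludes only a null set. ∎

For generic plants, $\ell_0=\lfloor n/p\rfloor$.

### 3.2 Noise Classes

Three classes are considered.

- $\mathcal P_{\rm dir}$: $\omega$ is $(a,K)$-tight in each nonzero direction $\theta_k$ of the fixed relation, and $\nu$ is $(b,K)$-tight in each nonzero direction $\lambda_k$.
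- $\mathcal P_{\rm all}\subset\mathcal P_{\rm dir}$: both conditions hold in all directions. This class does not depend on the plant.
- $\mathcal P_{\rm G}$: $\omega$ is $(a,K)$-tight in all directions, and $\nu$ is Gaussian with $K^{-1}I\preceq R\preceq KI$. Here any value of $b$ may be used to select the relation.

### 3.3 Covariance Drop Equation

Let $\mathcal O$ stack $CA,\dots,CA^n$, and define
$$\zeta_k=\mathcal O^\dagger\operatorname{col}(r_{k+1},\dots,r_{k+n}).$$
Then $\zeta_k-z_k$ is a linear function of $\omega_k,\dots,\omega_{k+n-1}$ and $\nu_{k+1},\dots,\nu_{k+n}$. In particular,
$$R=\mathbb E\,r_kr_k^{\rm T}-C\,\mathbb E\,\zeta_kr_k^{\rm T}. \tag{5}$$
Thus $R$, like the input noise covariance, can be estimated at the rate $N^{-1/2}$. Only $Q$ is difficult.

Let $\bar e^\omega$ and $\bar e$ be the essential suprema of $e^\omega_k$ and $e_k$.

**Theorem 1.** In any of the three classes, let $W\ge0$ be a function of $(e^\omega_k,e^\nu_k)$ with finite positive mean. Let $\mathbb E_W$ and $\operatorname{cov}_W$ refer to the law reweighted by $W/\mathbb EW$. Then
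$$\big\|\operatorname{cov}\zeta_k-\operatorname{cov}_W\zeta_k-\big(\Xi-A^\ell\Xi (A^\ell)^{\rm T}\big)\big\|\lesssim\mathbb E_W(\bar e^\omega-e_k^\omega). \tag{6}$$
For $0<s\le1$, $\mathbb P(\bar e^\omega-e^\omega_k\le s)\gtrsim s^{\ell a}$. In $\mathcal P_{\rm dir}$, one also has $\bar e^\omega-e_k^\omega\le\bar e-e_k$ and $\mathbb P(\bar e-e_k\le s)\gtrsim s^\alpha$.

*Proof.* Put $g_k=\sum_{i=1}^\ell A^{i-1}\omega_{k-i}$, whose covariance is $\Xi-A^\ell\Xi(A^\ell)^{\rm T}$. The vector
$$\zeta_k-g_k=A^\ell z_{k-\ell}+(\zeta_k-z_k)$$
is independent of all noises in (4). The matrix inside the norm in (6) therefore equals $-\operatorname{cov}_Wg_k$.

The gap $\bar e^\omega-e_k^\omega$ is a positive combination of the depths of $\omega_{k-1},\dots,\omega_{k-\ell}$. By Definition 1, there is a constant vector $\bar g$ with $\|g_k-\bar g\|^2\lesssim\bar e^\omega-e_k^\omega$. This proves (6).

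In $\mathcal P_{\rm dir}$, the gap $\bar e-e_k$ also contains the depths of the measurement noises in (4). All these depths are independent, so their probability bounds multiply. ∎

## 4. Identification Algorithms

### 4.1 System Parameters and Residuals

**Assumption 3.** The numbers $\ell$ and $\alpha$ are available, together with estimates of $A$, $C$ and $(\lambda_k)$ whose errors are $O_P(N^{-1/2})$, uniformly over the noise class.

**Remark 1** (black-box plants). The assumption is trivial for a known plant. For given $a,b$, it can also be met under the minimality, order-bound and excitation conditions of [1].

Period averages have mean square error $O(1/N)$ without any Gaussian assumption. The subspace step of [1] is a locally Lipschitz function of these averages, once the basis is fixed by $n$ independent rows of the observability matrix.

The relations with a given zero pattern form the kernel of a matrix affine in $(A,C)$. Discarding its estimated singular values below $N^{-1/4}$ gives the kernel projector with error $O_P(N^{-1/2})$. By Lemma 1, only finitely many patterns need to be examined. The fixed relation can be taken to be the projection of a fixed generic vector onto a nonzero kernel of least weight.

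Let $\hat r_k$ be the output minus its period average. Compute $\hat e_k$ and $\hat\zeta_k$ from $\hat r_k$ and the estimated parameters, for every $k$ whose window lies in the record.

### 4.2 Covariance Estimation with Bounded Measurement Noise

**Algorithm 1.**

1. Set $s=N^{-1/(\alpha+2)}$, and draw $U$ uniformly from $[1,2]$.
2. Select the indices $k$ with $\hat e_k\ge\vartheta$, where $\vartheta=\max_k\hat e_k-Us$.
3. Let $\hat G$ be the sample covariance of all $\hat\zeta_k$ minus that of the selected $\hat\zeta_k$.
4. Solve $\hat\Xi-\hat A^\ell\hat\Xi(\hat A^\ell)^{\rm T}=\hat G$, and return $\hat Q=\hat\Xi-\hat A\hat\Xi\hat A^{\rm T}$.

For a fixed plant this takes $O(N)$ operations. The threshold is randomized so that few samples lie close enough to it to be affected by first-stage errors.

### 4.3 Covariance Estimation with Gaussian Measurement Noise

Now the extremes of $e_k$ are caused by $e_k^\nu\sim\mathcal N(0,\varsigma^2)$, so polynomial weights replace selection. For a polynomial $P$, put $P^\flat=\exp(-\tfrac12\varsigma^2\,d^2/dx^2)P$. Since $e^\nu_k$ is independent of $(e_k^\omega,\zeta_k)$,
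$$\mathbb E[P^\flat(e_k)f(\zeta_k)]=\mathbb E[P(e_k^\omega)f(\zeta_k)] \tag{7}$$
for every polynomial $f$. Let $H$ be a known bound on $|e_k^\omega|$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$.

**Algorithm 2.**

1. Estimate $\varsigma^2$ through (5), and set $d=\lfloor\log N/(20\log\log N)\rfloor$.
2. For $\vartheta\in[-H,H]$, put $P_\vartheta(x)=\mathsf T_d\big(\frac{x+2H}{\vartheta+2H}\big)^2$.
3. Find $\vartheta$ for which the sample mean of $P_\vartheta^\flat(\hat e_k)$ equals $d^2$. Return zero if there is none.
4. Perform Steps 3–4 of Algorithm 1, replacing selection by the weights $P_\vartheta^\flat(\hat e_k)$.

## 5. Convergence Rate Analysis

Assumptions 1–2 hold throughout this section, and the upper bounds also use Assumption 3. The lower bounds hold for all sufficiently large $K$, with a threshold independent of $N$.

### 5.1 Bounded Measurement Noise

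**Theorem 2.** If $\alpha>2$, Algorithm 1 attains the rate $N^{-1/(\alpha+2)}$ over $\mathcal P_{\rm dir}$. If $a>4$, this is also a lower rate over $\mathcal P_{\rm dir}$.

*Proof.* See Appendices A.1 and C. ∎

The next theorem shows that the slow rate is not caused by imposing tightness in only a few directions.

**Theorem 3.** Let $a\ge(n+1)/2$, $b\ge(p+1)/2$ and $0<\alpha'<\alpha-p/2$. Over $\mathcal P_{\rm all}$, Algorithm 1 attains $N^{-1/(\alpha+2)}$, and $N^{-1/\alpha'}$ is a lower rate.

For $a=(n+1)/2$ and $b=(p+1)/2$, the lower bound uses only measurement noise uniform on a ball and process noise densities bounded above and below on smooth, strongly convex bodies.

*Proof.* Lemma 1 gives $\alpha>2$, so Theorem 2 supplies the upper bound. The lower bound is proved in Appendix D.2. ∎

### 5.2 Gaussian Measurement Noise

**Theorem 4.** Let $a\ge(n+1)/2$. Over $\mathcal P_{\rm G}$, Algorithm 2 attains the rate $(\log\log N)^4/(\log N)^2$, and $(\log\log N)^2/(\log N)^2$ is a lower rate. The lower bound holds for each fixed, known $R\succ0$.

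*Proof.* See Appendices A.2 and D.3. ∎

## 6. Example

Take the two-state test plant of [1] and remove its first sensor. Then $A=\operatorname{diag}(0.8,0.2)$ and $C=[1\ \ 1]$. The output autocovariances do not change if $Q$ is changed by a multiple of
$$\begin{bmatrix}0.36&-0.84\\-0.84&0.96\end{bmatrix}.$$
A relation of least weight has the residual
$$e_k=r_k-r_{k-1}+0.16\,r_{k-2},$$
with $\theta_{-1}=(1,1)$ and $\theta_{-2}=(-0.2,-0.8)$. Hence $\alpha=2a+3b$.

Densities bounded below on a smooth oval and on an interval give $a=3/2$ and $b=1$. Algorithm 1 then recovers all of $Q$ at the rate $N^{-1/8}$. Over this class, no method attains $N^{-c}$ with $c>2/11$. With both sensors, the rate would be $N^{-1/2}$.

## 7. Conclusion

For the bounded noise classes above, the part of $Q$ that autocovariances miss can be estimated by one selection step and one Lyapunov equation. Its statistical cost is set by the lightest parity relation. For uniform-type noise and generic plants, the sample complexity exponent is of order $n^2/p$. Gaussian measurement noise rules out every polynomial rate.

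The exponent is determined exactly for $\mathcal P_{\rm dir}$ with $a>4$. Three points remain open: the exact exponent for $a\le4$, the additive gap $2+p/2$ in Theorem 3, and the power of $\log\log N$ in Theorem 4.

## Appendix A. Proofs of the Upper Bounds

### A.1 Theorem 2

*Fixed thresholds.* Take $\vartheta\in I=[\bar e-4s,\bar e-s/2]$. By Theorem 1, $\pi=\mathbb P(e_k\ge\vartheta)\gtrsim s^\alpha$, so $N\pi\gtrsim s^{-2}$. For a monomial $f$ of degree at most two, put
$$V_k=\mathbf 1\{e_k\ge\vartheta\}\big(f(\zeta_k)-\mathbb E[f(\zeta_k)\mid e_k\ge\vartheta]\big).$$
These variables are bounded and centered, and $\mathbb E|V_k|\lesssim\pi$.

For $j>n+\ell$, setting the noises up to time $k+n$ to zero leaves $e_{k+j}$ unchanged. By stability and boundedness, it changes $V_{k+j}$ by $O(\varrho^j)$ for some $\varrho<1$. The resulting variable is independent of $V_k$. Therefore $\operatorname{var}\sum_kV_k\lesssim N\pi$.

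The count $\mathsf n(\vartheta)=\#\{k:e_k\ge\vartheta\}$ also has variance $O(N\pi)$. By Chebyshev's inequality, the sample covariance over $\{k:e_k\ge\vartheta\}$ is within $Ms$ of $\operatorname{cov}(\zeta_k\mid e_k\ge\vartheta)$, except with probability $O(M^{-2}+s^2)$. The bias (6) is $O(s)$.

*The random threshold.* Put $\delta=M'N^{-1/2}$. For large $M'$ and $N$, the following hold with probability arbitrarily close to one: all errors in $\hat e_k$ and $\hat\zeta_k$ are at most $\delta$, and $\max_ke_k\ge\bar e-s$. Since $\delta=o(s)$, the threshold of Algorithm 1 then lies in $I$. Its conditional density given the data is at most $1/s$. Integrating the preceding probability bound over $I$ shows that the bound also holds for this threshold.

*First-stage errors.* The estimated and exact selections both contain $\{k:e_k\ge\vartheta+\delta\}$ and are contained in $\{k:e_k\ge\vartheta-\delta\}$. The smaller set is nonempty. Averaging over $U$ and telescoping gives
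$$\mathbb E_U\log\frac{\mathsf n(\vartheta-\delta)}{\mathsf n(\vartheta+\delta)}\le\frac{2\delta}{s}\log N=2M's^{\alpha/2}\log N=o(s).$$
The two selections thus differ by a fraction $o_P(s)$. The data are bounded, so their sample covariances differ by $o_P(s)$.

The unselected sample covariance has error $O_P(N^{-1/2})$, and Step 4 is locally Lipschitz. Hence $\|\hat Q-Q\|=O_P(s)$. ∎

### A.2 Theorem 4

The coefficients of $P_\vartheta$ are $e^{O(d)}$, uniformly in $\vartheta$. For a monomial $P$ of degree at most $2d$, write $P^\flat(x)=\mathbb EP(x+i\varsigma Z)$ with $Z$ standard Gaussian. This bounds each of the following by $(c\log N)^d=N^{1/20+o(1)}$:

- the $L^4$ norm of $P^\flat(e_k)$;
- $P^\flat$ and its first derivatives in $x$ and $\varsigma^2$, for $|x|\lesssim\sqrt{\log N}$.

All residuals are $O_P(\sqrt{\log N})$. Correlations of the summands decay geometrically, by removing remote noises as in A.1 and using Hölder's inequality. The sample versions of (7), for $\deg f\le2$, therefore have error $O_P(N^{-1/3})$. This includes first-stage errors and is uniform in $\vartheta$.

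Now $\mathbb EP_H(e^\omega_k)\le1$, while Jensen's inequality gives $\mathbb EP_{-H}(e_k^\omega)\ge\mathsf T_d(2)^2$. With probability tending to one, Step 3 succeeds and its solution satisfies $d^2/2\le\mathbb EP_\vartheta(e_k^\omega)\le2d^2$. Here the expectation treats $\vartheta$ as fixed.

Put $h=(\bar e^\omega-\vartheta)_+$. Restricting the expectation to depths at most $h/2$, Theorem 1 and the growth of $\mathsf T_d$ give
$$h^{\ell a}e^{cd\sqrt h}\lesssim d^2 .$$
Hence $h\lesssim(\log d/d)^2$. The reweighted law gives mass at most $2/d^2$ to $\{e_k^\omega\le\vartheta\}$, since $P_\vartheta\le1$ there. By (6), the error is $O_P((\log d/d)^2)$, which is the stated rate. ∎

## Appendix B. Preparation for the Lower Bounds

When the plant and the input are known, the data reduce to the record $r_0,\dots,r_{N-1}$.

### B.1 Two Equivalent Models

Choose $0\ne v_1\in\ker C$, and put $v_2=Av_1$. Let $\omega^\circ$ have a bounded law $\rho$, and let $\varepsilon$ be an independent, bounded, symmetric scalar with positive variance. For $t>0$, let $\mu_j^0$ be the law of $\omega^\circ+\sqrt t\,\varepsilon v_j$.

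These two laws give the same output process. Indeed, if $z_k$ is driven by $\omega_k^\circ+\sqrt t\,\varepsilon_kv_1$, then $z_k-\sqrt t\,\varepsilon_{k-1}v_1$ has the same output and is driven by $\omega_k^\circ+\sqrt t\,\varepsilon_{k-1}v_2$. Their covariances differ by
$$t\,\mathbb E\varepsilon^2\,(v_1v_1^{\rm T}-v_2v_2^{\rm T}),$$
which is nonzero because $A$ is stable.

The laws $\mu_j^0$ fail to be tight in directions orthogonal to $v_j$. The task is to repair them while barely changing the output.

**Lemma 2.** Fix the measurement noise law, and let $t=t_N\to0$. Suppose that $\mu_1^1,\mu_2^1$ have the following properties.

1. $\mu_j^1$ has the mean and covariance of $\mu_j^0$, and belongs to the class after centering.
2. All four laws have uniformly bounded supports and converge in TV to one absolutely continuous law.
3. Replacing $\mu_j^0$ by $\mu_j^1$ at times $0,\dots,N-1$ changes the law of the record by at most $1/5$ in TV.

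Then $t_N$ is a lower rate.

*Proof.* The four means are equal, so centering affects all models alike. In $z_0=\omega_{-1}+Az_{-1}$, the first term converges in TV to a law with a density. The second is independent of it and converges weakly. The four stationary laws of $z_0$ therefore have a common TV limit.

Consequently, the stationary records under $\mu_1^1$ and $\mu_2^1$ are within $2/5+o(1)$ in TV. Their covariances differ by order $t$. An estimator with error below half this difference gives a test between them, and the two error probabilities of any test sum to at least $3/5-o(1)$. ∎

### B.2 Local Data

In all lower bounds $a\ge1$. Fix an integer $L\ge2\alpha$, and consider the window of variables $\omega_k,\nu_k$ with $|k|\le L$. Its *local data* are the values $(r_{-L},\dots,r_L,z_{L+1})$ obtained from $z_{-L}=0$. By linearity, the record is a function of the local data and the noises outside the window.

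By (3), linear functionals of the local data correspond to solutions $(\theta_k,\lambda_k)_{|k|\le L}$ of (2) for $-L<k\le L$. Call this space $\mathcal V$.

Let $E$ be a set of window variables containing $\omega_0$. Its weight $w(E)$ counts $a$ for each process noise and $b$ for each measurement noise. Let $U_E$ be the space of values $\theta_0$ of solutions in $\mathcal V$ that vanish outside $E$. Linear duality gives:

> $(\ast)$ If $d\perp U_E$, shifting $\omega_0$ by $d$ has the same effect on the local data as some shift, of norm $O(\|d\|)$, of the variables outside $E$.

**Lemma 3.** If $U_E\ne\{0\}$, then $w(E)\ge\alpha$. Moreover, let $j\in\{1,2\}$. If $U_E$ contains a nonzero $\gamma\perp A^{j-1}\ker C$ and $U_E\not\perp v_j$, then $w(E)\ge\alpha+a$.

*Proof.* If $E$ contains more than $L$ process noises, both claims are immediate. Otherwise a process noise is missing on each side of time zero. Each solution supported on $E$ can then be truncated to a parity relation with the same $\theta_0\ne0$. This proves the first claim.

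Let $j=1$, and take a relation supported on $E$ with $\theta_0=\gamma\in\operatorname{ran}C^{\rm T}$. Delete its entries at positive times, and insert $\lambda_1$ with $C^{\rm T}\lambda_1=\gamma$. The result is a relation, so the part of $E$ at times $\le0$ has weight at least $\alpha-b$.

Another relation supported on $E$ has $\theta_0^{\rm T}v_1\ne0$, and hence $\theta_1\ne0$. Its last nonzero $\theta_k$ forces $\lambda_{k+1}\ne0$. The part of $E$ at positive times thus has weight at least $a+b$.

For $j=2$, $A^{\rm T}\gamma\in\operatorname{ran}C^{\rm T}$. Delete the entries at negative times, and choose $\lambda_0$ with $C^{\rm T}\lambda_0=-A^{\rm T}\gamma$. This shows that the part of $E$ at times $\ge0$ has weight at least $\alpha-b$. A relation with $\theta_0^{\rm T}v_2\ne0$ has $\theta_{-1}\ne0$. Its first nonzero $\theta_k$ forces $\lambda_k\ne0$, since $A$ is nonsingular. Negative times therefore contribute at least $a+b$. ∎

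## Appendix C. Proof of the Lower Bound in Theorem 2

For a signed measure $\Delta$ and a positive measure $\pi$, put $\chi^2(\Delta\mid\pi)=\int(d\Delta/d\pi)^2d\pi$. It does not increase when $\pi$ is enlarged or when one Markov kernel is applied to both measures. It at most doubles when $\Delta$ is convolved with $\delta_0-\delta_h$ and $\pi$ with $\delta_0+\delta_h$. Products of measures below are convolutions.

**Lemma 4.** Let $\phi\ge0$ be smooth with compact support, and let $f=\phi^{2r}$. For $j\le r$,
$$\chi^2\Big(\prod_{l=1}^j(\delta_0-\delta_{h_l})*f\ \Big|\ \prod_{l=1}^j(\delta_0+\delta_{h_l})*f\Big)\lesssim\prod_{l=1}^j\min(1,\|h_l\|)^2 .$$

*Proof.* At a point $x$, let $\Phi$ be the largest value of $\phi$ at the $2^j$ points $x-\sum_{l\in I}h_l$. The second density is at least $\Phi^{2r}$.

Suppose $j'$ of the steps have norm at most $\Phi$. On the parallelepipeds spanned by these steps from the above points, $\phi\lesssim\Phi$. Derivatives of $f$ of order $j'$ are therefore $O(\Phi^{2r-j'})$ there. Expand the other differences term by term. The absolute value of the first density is then at most a constant times
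$$\Phi^{2r-j}\prod_l\min(\Phi,\|h_l\|).$$
Square, divide, and integrate over $\{\Phi>0\}$, whose volume is bounded. ∎

**Step 1: the base laws.** Let $\Gamma$ be the set of unit directions of the nonzero $\theta_k$ in the fixed relation. By avoiding finitely many proper subspaces of $\ker C$, choose $v_1$ so that, for $\gamma\in\Gamma$ and $j=1,2$,
$$\gamma\perp v_j\ \Longrightarrow\ \gamma\perp A^{j-1}\ker C .$$
Fix an integer $M>\alpha/2$. For each $\gamma\in\Gamma$ and each $E$ with $\gamma\notin U_E$, choose $d_{\gamma,E}\perp U_E$ with $\gamma^{\rm T}d_{\gamma,E}=1$. The set $E=\{\omega_0\}$ always qualifies. Define
$$\Pi_\gamma^\pm=\delta_\gamma*\prod_{E:\,\gamma\notin U_E}(\delta_0\pm\delta_{-td_{\gamma,E}})^{M}.$$
Both measures have a unit atom at $\gamma$. Their other atoms lie within $O(t)$ of it, at depth at least $t$ in the direction $\gamma$.

The law $\rho$ is sampled as follows.

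- Choose $\gamma$ uniformly from $\Gamma$.
- Draw a scale $S\in[0,s_0]$ with $\mathbb P(S\le s)=(s/s_0)^a$.
- If $S>t$, output $\gamma+S(Z-2\gamma)$. Here $Z$ has a density $\phi^{2(M+2)}$ supported in the unit ball, with $\phi\ge0$ smooth.
- If $S\le t$, sample from $\Pi_\gamma^+$, normalized.

The constant $s_0$ is small enough that, in each direction $\gamma\in\Gamma$, the clusters around other members of $\Gamma$ have depth bounded below. The last case contributes $\kappa_\gamma t^a\Pi_\gamma^+$ to $\rho$, for constants $\kappa_\gamma>0$.

Construct the measurement noise in the same way from the nonzero $\lambda_k$, with exponent $b$, but always use the smooth formula. If $b=0$, set $S=0$. After centering, this law is tight in the required directions.

**Step 2: the repair.** Let $\varepsilon$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Fix $j$, write $v=v_j$, and let $\beta$ be the law of $\sqrt t\,\varepsilon v$. For $\gamma\in\Gamma$ with $\gamma\perp v$, put
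$$\Delta_\gamma=\kappa_\gamma t^a(\delta_0-\beta)*\Pi^-_\gamma,\qquad \pi_\gamma=\kappa_\gamma t^a\beta*\Pi^+_\gamma .$$
Note that
$$\delta_0-\beta=-\tfrac14\delta_{-\sqrt tv}*(\delta_0-\delta_{\sqrt tv})^2,\qquad \beta=\tfrac14\delta_{-\sqrt tv}*(\delta_0+\delta_{\sqrt tv})^2 .$$
Hence $|\Delta_\gamma|\le\pi_\gamma$, and $\Delta_\gamma$ has vanishing moments through order two. The measures
$$\mu^\xi=\beta*\rho+\xi\sum_{\gamma\perp v}\Delta_\gamma,\qquad0\le\xi\le1,$$
are therefore probability laws with one mean and one covariance. They satisfy $\mu^\xi\ge(1-\xi)\pi_\gamma$.

The law $\mu^1$ is tight in every direction $\gamma\in\Gamma$, uniformly in $t$:

- If $\gamma\perp v$, the repair cancels the atoms at $\gamma\pm\sqrt tv$ and leaves an atom of mass $\asymp t^a$ at $\gamma$. Every other point of this cluster has depth at least $t$. Its squared distance from $\gamma$ is $O(t+\operatorname{dep}^2)=O(\operatorname{dep})$.
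- If $\gamma\not\perp v$, the top atom lies in one of the two shifted copies of the cluster, and has mass $\asymp t^a$. The other copies have depth $\gtrsim\sqrt t$, so the same distance bound holds.

In both cases the top atom gives the mass bound for $s\lesssim t$, and the scale distribution gives it for larger $s$. Conditions 1 and 2 of Lemma 2 follow.

**Step 3: information in one window.** Fix $\gamma\perp v$. Let each process noise other than $\omega_0$ have law $\mu^0$ or $\mu^\xi$. The repair affects only the case $S\le t$, so all variables still have independent scales as in Step 1.

For $x\in[t,1]$, let $E(x)$ consist of $\omega_0$ and the other window variables with scale at most $x$. Define
$$X=\sup\{x:\gamma\notin U_{E(x)}\},\qquad Y=\sup\{x:v\perp U_{E(x)}\},$$
where an empty supremum equals $t$.

Condition on all randomness except $\omega_0$ and the vectors $Z$ of the other variables with scale above $t$. By $(\ast)$:

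- if $X>t$, then $M$ of the steps $td_{\gamma,E}$ can be replaced by shifts of these vectors $Z$ of norm $O(t/X)$;
- if $Y>t$, the two steps $\sqrt tv$ can be replaced by shifts of norm $O(\sqrt t/Y)$.

The joint density of the vectors $Z$ has the form required by Lemma 4. Apply that lemma to the replaced steps, and the doubling bound to the remaining ones. The $\chi^2$ quantity between the images of $\Delta_\gamma$ and $\mu^\xi$ in the local data is then at most a constant times
$$\frac{t^a}{1-\xi}\,\mathbb E\big[(t/X)^{2M}\min(1,\sqrt t/Y)^4\big]. \tag{8}$$

Let $t\le x\le y\le1$. By Lemma 3, $X<x$ implies $w(E(x))\ge\alpha$. If also $Y<y$, then $w(E(y))\ge\alpha+a$. A specified pair of nested sets, with weights $w_1\ge\alpha$ and $w_2\ge\alpha+a$, has probability
$$\lesssim x^{w_1-a}y^{w_2-w_1}\le x^{\alpha-a}y^a .$$
Likewise $\mathbb P(X<x)\lesssim x^{\alpha-a}$. There are finitely many sets, so for all $x,y\ge t$,
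$$\mathbb P(X<x,\ Y<y)\lesssim x^{\alpha-a}\max(x,y)^a .$$
Sum over the dyadic values $x=2^it$ and $y=2^l\sqrt t\lesssim1$. Since $2M>\alpha$ and $a>4$, the expectation in (8) is
$$\lesssim t^{\alpha-a}\,t^{a/2}\sum_{i\ge1}2^{(\alpha-2M)i}\sum_{1\le2^l\lesssim t^{-1/2}}2^{(a-4)l}\lesssim t^{\alpha-a+2}.$$
Thus (8) is $O(t^{\alpha+2}/(1-\xi))$.

**Step 4: information in the record.** Give $\omega_0,\dots,\omega_{N-1}$ the law $\mu^\xi$, and the other process noises the law $\mu^0$. Let $\mathsf s=\sum_{\gamma\perp v}d\Delta_\gamma/d\mu^\xi$. Let $\sigma_k$ be the conditional expectation of $\mathsf s(\omega_k)$ given the local data of the window centered at $k$.

The noises outside that window are independent of those inside. Therefore
$$\mathbb E[\mathsf s(\omega_k)\mid\text{record}]=\mathbb E[\sigma_k\mid\text{record}].$$
The $\sigma_k$ are centered, and independent at distances above $2L$. By Step 3, the Fisher information of the record about $\xi$ satisfies
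$$I(\xi)\le\mathbb E\Big(\sum_k\sigma_k\Big)^2\lesssim\frac{Nt^{\alpha+2}}{1-\xi}.$$
The TV distance between $\xi=0$ and $\xi=1$ is at most
$$\tfrac12\int_0^1\sqrt{I(\xi)}\,d\xi\lesssim\sqrt{Nt^{\alpha+2}} .$$
Take $t=cN^{-1/(\alpha+2)}$ with $c$ small, and apply Lemma 2. ∎

## Appendix D. Proofs of the Lower Bounds in Theorems 3 and 4

Put $q=a-(n+1)/2\ge0$, and interpret $x_+^0$ as $\mathbf 1\{x>0\}$. Let $\rho$ have density proportional to $(1-\|x\|^2)_+^q$, and let $\varepsilon$ be a symmetric sign. The Bessel formula for this density gives $|\mathcal F\rho(\theta)|\lesssim\langle\theta\rangle^{-a}$. The same bound holds for $\mu^0=\mu_j^0$.

### D.1 Repair in All Directions

**Lemma 5.** For small $t$ there is a law $\mu^1$ that is $(a,K)$-tight in all directions, with $K$ independent of $t$, and that satisfies conditions 1 and 2 of Lemma 2. It can be chosen to have either one of the following properties.

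(i) For any prescribed integer $M\ge1$,
$$|\mathcal F(\mu^1-\mu^0)(\theta)|\lesssim\langle\theta\rangle^{-a}\min(1,t\langle\theta\rangle)^M.$$

(ii) The moments of $\mu^1$ and $\mu^0$ agree through order $c\,t^{-1/2}$.

*Proof.* After a rotation and a constant rescaling of $t$, assume that $v_j$ is the first unit vector. Write
$$x=(\sqrt tX,x'),\qquad\|x'\|=1-ty,\qquad Y=2y-ty^2 .$$
The density of $\mu^0$ is a constant times $t^qF_0$, where
$$F_0=\tfrac12(Y-(X-1)^2)_+^q+\tfrac12(Y-(X+1)^2)_+^q .$$
Choose an even smooth $h$ with $h''>0$ and $h(X)=(|X|-1)^2$ for $|X|\ge3$. Choose a smooth, compactly supported cutoff $0\le\psi(X,Y)\le1$ equal to one on $[-3,3]\times[-20,20]$. Put
$$G_0=\psi\cdot\big[(Y-h(X))_+^q-F_0\big].$$
Then
$$F_0+G_0\asymp(Y-h(X))_+^q. \tag{9}$$
For $|X|\ge3$, this already holds for $F_0$. For $|X|\le3$, it follows from $-8\le h\le4$ and the choice of $\psi$.

*Tightness.* Any density with a profile as in (9) is comparable to $(1-\Psi)_+^q$, where
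$$\Psi(x)=\|x'\|^2+t\,h(x_1/\sqrt t).$$
The Hessian of $\Psi$ is bounded above and below by positive multiples of $I$, uniformly in $t$. Its gradient has norm $\asymp1$ on $\{\Psi=1\}$. Taylor's formula at a boundary point gives the distance condition of Definition 1. It also shows that each cap of depth $s$ contains a set of volume $\gtrsim s^{(n+1)/2}$ on which $1-\Psi\gtrsim s$. The cap thus has mass $\gtrsim s^a$.

It remains to correct $G_0$ to a function $G$ with vanishing moments while preserving (9). Then $\mu^1$ is defined by replacing $F_0$ with $F_0+G$.

Choose $c_1,c_2$ so that $G_0$ is supported in $|X|\le c_1$, $|y|\le c_2$. Take $c_2$ large enough that $F_0\gtrsim1$ on the strip
$$\mathcal S=[-c_1,c_1]\times[c_2,1/(2t)].$$
Every sufficiently small bounded correction on $\mathcal S$ preserves (9). Together with $G_0$, it changes the law by $O(\sqrt t)$ in TV.

*Property (ii).* A polynomial of degree at most $d$ on an interval $I$ satisfies
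$$\sup_I|P|\le(d+1)^2|I|^{-1}\int_I|P|,$$
by its Legendre expansion. Apply this in $y$ on $[-c_2,1/(2t)]$. If $d^2t$ is small, the integral over $[-c_2,c_2]$ can be absorbed on the left. For every bivariate polynomial of degree at most $d$, this gives
$$\Big|\iint G_0P\Big|\lesssim d^2t\iint_{\mathcal S}|P| .$$
By the Hahn–Banach theorem, some function on $\mathcal S$ of size $O(d^2t)$ has the same moments as $G_0$ through degree $d$. Subtract it, taking $d$ to be a small multiple of $t^{-1/2}$. The radial Jacobian $(1-ty)^{n-2}$ is a polynomial, so the moments in $x$ agree through order $d-n$.

*Property (i).* Take
$$G=G_0-\sum_{0\le l<M+2n}\varphi_l(y)\int\tilde y^{\,l}G_0(X,\tilde y)\,d\tilde y .$$
The $\varphi_l$ are smooth, supported in $[c_3,2c_3]$, and dual to these monomials. By scaling they have size $O(1/c_3)$, so a large fixed $c_3$ preserves (9). The mass, mean and covariance are unchanged.

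The function $G$ is a smooth term plus three terms of the form $\psi_l(X,y)(y-h_l(X))_+^q$. The functions $\psi_l,h_l$ have uniformly bounded derivatives on a fixed compact set containing the supports, and $h_l''\gtrsim1$.

Write $\theta=(\theta^{(1)},\theta')$ and $r=\|\theta'\|$. Up to a constant, $\mathcal F(\mu^1-\mu^0)(\theta)$ equals
$$t^{q+3/2}\iint G(X,y)\,e^{i\sqrt t\,\theta^{(1)}X}J(r-try)\,(1-ty)^{n-2}\,dX\,dy, \tag{10}$$
where $J$ is the radial Fourier transform of the unit sphere in $\mathbb R^{n-1}$.

The following standard estimates are used [15, Ch. VIII]. Every derivative of $J$ is $O(\langle r\rangle^{-(n-2)/2})$. For $r\ge1/2$,
$$J(r)=\sum_\pm e^{\pm ir}J_\pm(r),\qquad J_\pm^{(l)}(r)=O(r^{-(n-2)/2-l}).$$
Also, a one-dimensional oscillatory integral with a smooth, compactly supported amplitude is $O(\Lambda^{-1/2})$ if the second derivative of its phase has modulus at least $\Lambda$.

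*Case $tr\le1$.* The vanishing moments remove the Taylor polynomial of $y\mapsto J(r-try)$ of degree below $M+n$. The remainder and its derivatives are $O((tr)^{M+n}\langle r\rangle^{-(n-2)/2})$. Substituting $y=h_l(X)+y'$ shows that the $y$-integral is smooth in $X$, with the same bounds. Integration by parts in $X$ now bounds (10), for any fixed $k$, by a constant times
$$t^a(t\langle r\rangle)^M\langle\sqrt t\,\theta^{(1)}\rangle^{-k}.$$
This implies (i) if $|\theta^{(1)}|\le1/t$. Otherwise take $k\ge a$ and use $\sqrt t\,|\theta^{(1)}|\ge t|\theta^{(1)}|\ge1$.

*Case $tr>1$.* Use the expansion of $J$ and the same substitution. The $y'$-integral is $O((tr)^{-q-1})$, with all its $X$-derivatives. To see this, split it smoothly at $y'\asymp1/(tr)$ and integrate by parts on the outer piece. The remaining phase is $\sqrt t\,\theta^{(1)}X\mp tr\,h_l(X)$.

If $|\theta^{(1)}|\le r$, the second derivative estimate bounds (10) by a constant times
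$$t^{q+3/2}r^{-(n-2)/2}(tr)^{-q-3/2}=r^{-a}.$$
If $|\theta^{(1)}|>r$, the derivative of the phase has size $\asymp\sqrt t\,|\theta^{(1)}|$ for small $t$. Integration by parts gives the bound $t^a(\sqrt t\,|\theta^{(1)}|)^{-k}\le|\theta^{(1)}|^{-a}$ for $k\ge a$. The smooth term of $G$ satisfies the same bounds. ∎

### D.2 Theorem 3

Let $\nu$ have density proportional to $(1-\|x\|^2)_+^{b-(p+1)/2}$. Its Fourier transform is $O(\langle\lambda\rangle^{-b})$. Use Lemma 5(i) with $M\ge\alpha'$, and replace $\mu^0$ by $\mu^1$ at one time after another.

Center the window at the time being replaced. The change in the law of the local data has bounded support. Its Fourier transform is the product of $\mathcal F(\mu^1-\mu^0)(\theta_0)$ and the transforms of the other window noises. By the Cauchy–Schwarz inequality and Plancherel's theorem, the squared TV distance is at most a constant times
$$t^{2\alpha'}\int_{\mathcal V}\langle\theta_0\rangle^{2\alpha'}\prod_{|k|\le L}\langle\theta_k\rangle^{-2a}\langle\lambda_k\rangle^{-2b}. \tag{11}$$

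Weinberg's power-counting theorem [14] gives the following criterion. Let $L_i$ be finitely many linear maps on a finite-dimensional space, and let $\beta_i$ be real. Then $\int\prod_i\langle L_ix\rangle^{\beta_i}dx$ is finite if every nonzero subspace $V$ satisfies
$$\dim V+\sum_{i:\,L_i|_V\ne0}\beta_i<0 .$$

For $V\subset\mathcal V$, let $w(V)$ be the weight of the blocks $\theta_k,\lambda_k$ that do not vanish identically on $V$. Put $\mathsf e(V)=2w(V)-\dim V$. Since $2a\ge n+1$ and $2b\ge p+1$, the number $\mathsf e(V)$ is at least the number of these blocks. This verifies the criterion when $\theta_0$ vanishes on $V$.

Otherwise it suffices to show $\mathsf e(V)\ge2\alpha-p$. This is clear if more than $L$ of the blocks $\theta_k$ are nonvanishing. If not, some $\theta_i$ and $\theta_j$ with $i<0<j$ vanish on $V$. Truncation maps $V$ onto a nonzero space $V'$ of parity relations. Its kernel is supported on the deleted blocks, so $\mathsf e(V)\ge\mathsf e(V')$.

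While $\dim V'>p$, replace $V'$ by the kernel of one nonvanishing block $\lambda_k$. The space stays nonzero. Its dimension falls by at most $p$ and its weight by at least $b$, so $\mathsf e$ decreases. At the end, the dimension is at most $p$ and the weight is at least $\alpha$. This proves the claim.

The integral in (11) is therefore finite. The $N$ replacements change the record by $O(Nt^{\alpha'})$ in TV, and Lemma 2 applies with $t=cN^{-1/\alpha'}$. The last statement of Theorem 3 follows from (9) with $q=0$. ∎

### D.3 Theorem 4

Use Lemma 5(ii), matching moments through order $d=\lceil3\log N/\log\log N\rceil$. This allows $t\asymp d^{-2}$.

Condition on all process noises but one. After subtracting their contribution and whitening, the record is standard Gaussian with a mean linear in the remaining noise. By stability, that mean has norm at most a constant $c$ independent of $N$.

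In the Hermite expansion of the Gaussian likelihood ratio, the term of degree $j$ is a homogeneous polynomial of degree $j$ in the mean. Its $L^2$ norm is at most $c^j/\sqrt{j!}$. The terms with $j\le d$ cancel between $\mu^0$ and $\mu^1$. One replacement thus changes the record in TV by at most
$$\sum_{j>d}\frac{c^j}{\sqrt{j!}}=N^{-3/2+o(1)} .$$
Summing over the $N$ replacements and applying Lemma 2 gives the lower rate $(\log\log N/\log N)^2$. ∎
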